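# HOW MANY TRAJECTORIES? THE EXCHANGE RATE BETWEEN FINITE-CANDIDATE SELECTION AND BEST-OF-N

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One evaluation of a frozen diffusion backbone supplies many candidate next states. This suggests replacing best-of-$M$ search over complete samples by a few trajectories that each select among $N$ candidates per step. We determine when optimal selection makes this replacement lossless for every sampler, horizon, and bounded reward. One trajectory cannot guarantee best-of-2, however large $N$ is, although it retains more than half of the best-of-$N$ reward when rewards are nonnegative. Two trajectories are worth $\Theta(\sqrt{N\log N})$ complete samples. Any fixed number $P\ge2$ is worth $\Theta(N^{1-1/P}(\log N)^{1/P})$, with or without resampling. Matching best-of-$N$ itself takes $(1+o(1))\log_2N$ independent trajectories, but only $(1+o(1))\log N/\log\log N$ when trajectories may copy one another's candidates. Both leading constants are optimal. The guarantees are independent of the horizon and need no coverage assumption.

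## 1 INTRODUCTION

Sampling-time alignment can spend computation in two ways. Final-sample search generates complete outputs and keeps the best. Finite-candidate selection draws several possible next states at each step and continues from one of them (Mudgal et al., 2024; Li et al., 2025).

The second approach is attractive for diffusion models because all candidates at a state share one backbone evaluation. IQ-Diff (Anonymous, 2026) exploits this: with 16 candidates on a single trajectory, it outperforms best-of-16 on two prediction tasks. Its theory bounds the gap to $J_N^\star$, the reward of the best $N$-candidate selector. It does not compare $J_N^\star$ with the final-sample search being replaced.

A selector acts at every step, but it must sometimes commit to a safe or a risky continuation before the outcome is known. Final-sample search can keep both. We therefore ask: **how many live trajectories does finite-candidate selection need in order to be at least as good as final-sample search on every problem?**

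### 1.1 Background and Contributions

Analyses of particle methods bound the error in sampling a prescribed tilted distribution, under coverage or regularity assumptions (Golowich et al., 2026; Zhu et al., 2026). The theory of choice random walks shows how to raise the probability of one event (Georgakopoulos et al., 2022). Final-sample search improves all reward quantiles simultaneously, and reproducing this effect is what requires several trajectories.

Our main contributions are:

- **A sharp one-trajectory comparison.** We find the exact worst-case ratio between $J_N^\star$ and the best-of-$M$ reward for every $N$ and $M$.
- **An exchange rate.** We determine, up to absolute constants, how many complete samples $P$ independent trajectories are worth. For fixed $P$, resampling improves this by at most a constant factor.
- **The width needed to replace best-of-$N$.** We find its leading term with and without resampling. Resampling saves a factor of order $\log\log N$.

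Algorithm 1 gives the resampling construction, and Appendix A discusses related work.

## 2 PRELIMINARIES

### 2.1 Frozen Samplers

A sampler is a Markov chain $s_H\to\cdots\to s_0$ with kernel $\pi_0$ and a fixed initial state. States include the step index. For a diffusion model, one may either condition all methods on the same initial noise or count that draw as the first step.

An *instance* consists of a sampler and a terminal reward $R(s_0)$. We write $\Pr_0$ and $\mathbb E_0$ for the unguided law, and $B_M$ for the expected maximum reward of $M$ independent unguided samples. Logarithms are natural unless marked otherwise.

### 2.2 Selection with Several Trajectories

A procedure of *width* $P$ maintains $P$ slots, all starting at $s_H$. At each step, every slot draws $N$ independent candidates from $\pi_0$. The best final slot is returned. The cost is $P$ backbone evaluations per step, compared with $M$ for best-of-$M$.

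- In an **independent** procedure, each slot chooses one of its own candidates, using its own history and private randomness.
- In an **interacting** procedure, the next $P$ states are chosen from all $NP$ candidates, with repetition allowed, using the entire history. This includes beam search and particle resampling.

The optimal value at width one is $J_N^\star$.

Let $M_{\rm ind}(N,P)$ be the largest integer $M$ such that every instance admits an independent procedure with expected reward at least $B_M$. Define $M_{\rm int}(N,P)$ in the same way for interacting procedures. Unguided sampling and one-step instances show that

$$P\le M_{\rm ind}(N,P)\le M_{\rm int}(N,P)\le NP. \tag{1}$$

Finally, let $P_{\rm ind}(N)$ and $P_{\rm int}(N)$ be the least widths at which the respective quantities reach $N$.

## 3 METHODOLOGY

### 3.1 Reward Ranks

Let $F$ be the unguided distribution function of $R$. Attach an independent uniform variable $\xi\in(0,1)$ to each terminal candidate, and set

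$$U=(1-\xi)F(R-)+\xi F(R),\qquad X=-\log U.$$

Under $\Pr_0$, the variable $X$ is exponential with mean one. Moreover, $R=F^{-1}(e^{-X})$ almost surely, so smaller $X$ is better. This identity persists under finite-candidate selection, which cannot charge a null set.

Let $X_{\min}$ be the minimum over the final slots. A procedure has *rate $m$ on a set $I$* if

$$\Pr(X_{\min}>x)\le e^{-mx}\qquad\text{for all }x\in I.$$

Best-of-$M$ satisfies this with equality for $m=M$. Thus rate $M$ on $[0,\infty)$ implies stochastic dominance over best-of-$M$. When procedures run side by side, their sets of rate $m$ can be united. When they run independently, their rates also add.

### 3.2 Three Kinds of Slots

We assign different ranges of $X$ to different slots.

- A **top slot** with parameter $m$ samples exactly from the unguided law reweighted by $1+(N-1)e^{-(2m-1)X}$.
- A **middle slot** with target $t$ chooses the candidate $a$ minimizing $\Pr_0(X>t\mid a)$.
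- A **bottom slot** with parameter $m$ chooses the candidate minimizing $\mathbb E_0[\mathbf 1\{X>3m/N\}e^{mX/N}\mid a]$.

Lemma B.2 implements the top slot with $N$ candidates per step. All three rules use only conditional expectations under the unguided sampler.

### 3.3 Scouts and Followers

Interaction allows a slot to wait until another slot finds a promising state. Fix a gain $\gamma\ge1$ and thresholds $x_1,\dots,x_L\in(0,1/\gamma]$. Define

$$\beta_l=\gamma x_l,\qquad w_l(s)=\Pr\nolimits_0(X\le x_l\mid s),\qquad z_l(s)=1-\tfrac12\min\{1,w_l(s)/\beta_l\}.$$

Call $s$ *$l$-good* if $w_l(s)\ge\beta_l$. Let $\eta_l(s)$ be the probability that a candidate drawn at $s$ is $l$-good.

A group of $n$ *scouts*, at states $s^{(1)},\dots,s^{(n)}$, searches on behalf of all thresholds. It uses counters $A_l$ and the potential

$$\Phi=\sum_{l=1}^L e^{-A_l/\beta_l}\prod_{i=1}^n z_l(s^{(i)}). \tag{2}$$

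**Algorithm 1** Scouts and followers

1. Start $n$ scouts and $L$ followers at $s_H$. Set every $A_l=0$.
2. At each step, process the scouts one at a time. For a scout at $s$, add $\eta_l(s)$ to each $A_l$, draw $N$ candidates, and move to the one minimizing $\Phi$.
3. The first time any scout draws an $l$-good candidate, follower $l$ copies it. Before then, that follower moves arbitrarily. Afterwards, it acts as a middle slot with target $x_l$.
4. Return the best final slot.

## 4 THEORETICAL RESULTS

The following assumptions hold throughout. Proofs are in Appendix B.

**Assumption 1 (Instances).** *State spaces are standard Borel, kernels are measurable, the horizon is finite, and $R$ is bounded and measurable.*

**Assumption 2 (Exact values).** *Procedures may depend on the instance and may use exact conditional expectations under $\pi_0$.*

**Theorem 1 (One trajectory).** *For integers $N,M\ge2$ and $R\ge0$,*

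$$B_M\le\Big(1+(M-1)N^{-M/(M-1)}\Big)J_N^\star. \tag{3}$$

*The constant is optimal, already for $H=2$. In particular, $M_{\rm ind}(N,1)=M_{\rm int}(N,1)=1$.*

For $M=N$, the guaranteed fraction $J_N^\star/B_N$ is $4/5$ at $N=2$, about $0.562$ at $N=16$, and tends to $1/2$. Further Q-iterations cannot remove this loss, since $J_N^\star$ already optimizes over selectors.

**Theorem 2 (Exchange rate).** *For $N\ge3$ and $P\ge2$, put $G=N(\log N/N)^{1/P}$. Then*

$$\lfloor G/4\rfloor\le M_{\rm ind}(N,P)\le M_{\rm int}(N,P)\le18PG. \tag{4}$$

*Moreover, with absolute constants uniform in both $N$ and $P$,*

$$M_{\rm ind}(N,P)=\Theta\!\left(\Big(1+\frac P{\log N}\Big)G\right). \tag{5}$$

**Why the second trajectory matters.** The top slot preserves rare high rewards, and the bottom slot suppresses rare poor outcomes. Their ranges meet when $M$ is of order $\sqrt{N\log N}$. Each additional slot bridges a further factor $N/M$ between those ranges.

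**Theorem 3 (Width needed to match best-of-$N$).** *As $N\to\infty$,*

$$P_{\rm ind}(N)=\log_2N+O(\log\log N),\qquad P_{\rm int}(N)=(1+o(1))\frac{\log N}{\log\log N}.$$

**Why resampling helps.** At $M=N$, each additional independent slot doubles the covered range. Scouts give each follower a starting state whose success probability is larger by a factor $(\log N)^{1-o(1)}$. Each follower then extends the range by that factor, and the scouts occupy a vanishing fraction of the width.

The constructions in Theorems 2 and 3 give stochastic dominance. The impossibility results rule out even matching the mean.

## 5 CONCLUSION

With exact values and $N$ candidates per trajectory, about $\log N/\log\log N$ backbone evaluations per step suffice to match best-of-$N$ on every instance, and that many are necessary. A fixed number of trajectories gives a polynomially weaker guarantee. Two questions remain open: the effect of estimating the values, and the order of $M_{\rm int}(N,P)$ uniformly over growing $P$.

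## APPENDIX OVERVIEW

Appendix A identifies the closest results and the borrowed tools. Appendix B proves the theorems and states their scope.

## A EXTENDED RELATED WORK

**Guided sampling.** IQ-Diff compares $J_N^\star$ with the unrestricted optimum, using a coverage condition at every state and a bound linear in $H$. Beirami et al. (2024) bound the KL divergence of blockwise selection. He et al. (2026) analyze the sampling cost of beam search with $N$ draws per prefix. Golowich et al. (2026) prove a lower bound of order $\log H/\log\log H$ on the particles needed by myopic methods with imperfect values. Our width bound has a similar form but a different source: it grows with $N$ and holds at $H=2$ with exact values.

**Choice and reweighting.** Lemma B.1 adapts the power-mean argument of Georgakopoulos et al. (2022), which builds on Azar et al. (1996). The one-step feasibility behind Lemma B.2 is an instance of Border's (1991) theorem. Rejection sampling with conditional values is also standard (Rohatgi et al., 2025). We prove both lemmas directly and do not claim them as contributions.

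**Prophet inequalities.** The proof of Theorem 1 follows the classical threshold-and-excess argument and its safe-versus-risky example (Samuel-Cahn, 1984). The theorem also compares a nested risk measure with a static one, a problem studied by Iancu et al. (2015). Assaf and Samuel-Cahn (2000) and Harb (2023) allow a gambler to retain several observed rewards. Brustle et al. (2024) obtain doubly logarithmic resource bounds for approximating a prophet, which parallel our threshold doubling. In these prophet models, retained rewards are already known. Our slots hold unfinished samples.

## B PROOFS AND THEORETICAL DETAILS

### B.1 Three Elementary Lemmas

For independent nonnegative variables $W_1,\dots,W_N$ with a common mean,

$$\mathbb E\big[(\min_jW_j)^N\big]\le\mathbb E\prod_jW_j=(\mathbb EW_1)^N. \tag{6}$$

**Lemma B.1 (Greedy selection).** *Let $\psi\ge0$ be a terminal function and $W(s)=\mathbb E_0[\psi\mid s]$. A slot that starts at $s$ and always minimizes $W$ satisfies $\mathbb E\psi^N\le W(s)^N$.*

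*Proof.* The mean of $W$ at a candidate equals its value at the current state. By (6), $W^N$ is a supermartingale under the selection rule. □

**Lemma B.2 (Exact reweighting).** *For any terminal function $g$ with $1\le g\le N$, one slot can generate the law with density $g/\mathbb E_0g$ relative to $\Pr_0$.*

*Proof.* Put $W(s)=\mathbb E_0[g\mid s]$, and let $w$ be its current value. If $w=1$, take the first candidate. Otherwise, let $q=w^{-1/(N-1)}$. Inspect the first $N-1$ candidates in order, accepting $a$ with probability

$$\alpha(a)=(1-q)\frac{W(a)-1}{w-1}.$$

This is at most one because $(N-1)(1-q)\le\log w\le w-1$. If none is accepted, take the last candidate.

Since $\alpha$ has mean $1-q$, the chosen state has density

$$\alpha(a)\frac{1-q^{N-1}}{1-q}+q^{N-1}=\frac{W(a)}w$$

relative to $\pi_0$. These ratios telescope along the trajectory. □

**Lemma B.3 (Slot rates).** *Let $1/2\le m\le N/2$ and $\kappa=(N-1)/(2m)$. Each slot below has rate $m$ on the stated interval:*

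1. *the top slot, on $[0,(\log\kappa)/m]$, provided $\kappa\ge1$;*
2. *the middle slot with target $t$, on $[t,tN/m]$;*
3. *the bottom slot, on $[3m/N,\infty)$.*

*Proof.* For the top slot, put $u=e^{-mx}$. Lemma B.2 gives

$$\Pr(X>x)=\frac{e^{-x}+\kappa u^2}{1+\kappa}\le\frac{1+\kappa u^2}{1+\kappa}.$$

The right side is at most $u$ when $(1-u)(1-\kappa u)\le0$, which holds for $1/\kappa\le u\le1$.

For the middle slot, Lemma B.1 gives

$$\Pr(X>x)\le e^{-Nt}\qquad(x\ge t). \tag{7}$$

For the bottom slot, put $\tau=m/N\le1/2$ and $\psi=\mathbf 1\{X>3\tau\}e^{\tau X}$. Since $-\log(1-\tau)\le2\tau\log2$,

$$\mathbb E_0\psi=\frac{e^{-3\tau(1-\tau)}}{1-\tau}\le e^{(2\log2-3/2)\tau}\le1.$$

Lemma B.1 yields $\mathbb E[\mathbf 1\{X>3\tau\}e^{mX}]\le1$. Markov's inequality finishes the proof. □

### B.2 Proof of Theorem 1

Let $v=J_N^\star$. If $v=0$, then $\mathbb E_0R=0$ and the claim is immediate. Otherwise, apply Lemma B.2 to $g=1+(N-1)\mathbf 1\{R>v\}$. The resulting selector has reward at most $v$, so

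$$N\,\mathbb E_0(R-v)_+\le\mathbb E_0(v-R)_+=:pv,\qquad 0\le p\le1.$$

Since $pv=\int_0^vF(t)\,dt$, Jensen's inequality gives

$$B_M\le v+M\,\mathbb E_0(R-v)_+-\int_0^vF(t)^M\,dt\le v\left(1+\frac{Mp}N-p^M\right).$$

The last factor is maximized at $p=N^{-1/(M-1)}$. This proves (3).

For sharpness, use this value of $p$. The first step enters a safe state with probability $1-p$ and a risky state otherwise. The safe state pays $1$. The risky state pays $1/(N\epsilon)$ with probability $\epsilon$, and zero otherwise. Selection from either state yields at most $1$ in expectation, so $J_N^\star\le1$. As $\epsilon\downarrow0$, we have $B_M\to Mp/N+1-p^M$. □

### B.3 Two Obstructions

Throughout this subsection, $r=N/M$. By (1), any achievable $M$ satisfies $rP\ge1$.

Consider a finite sampler whose terminal states have a *level* $Y\in\{1,\dots,L+1\}$, with lower levels preferred. Immediately before the last step, it visits a state $\star$ with probability $p>0$. From $\star$, the level is $L+1$, and the last transition also marks the outcome as a *jackpot* with probability $\epsilon$.

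For a procedure, let $k_\star$ be the number of slots at $\star$, and let $Y_{\min}$ be the lowest level among the final slots.

**Lemma B.4 (A test reward).** *Suppose $\Pr_0(Y\le y)\ge b_y/M>0$ for $1\le y\le L$. For sufficiently small $\epsilon$, there is a bounded reward under which every procedure matching $B_M$ satisfies*

$$\frac{2r}p\,\mathbb Ek_\star-\frac1L\sum_{y=1}^Le^{b_y}\Pr(Y_{\min}>y)\ge1. \tag{8}$$

*Proof.* Define

$$\ell(Y)=\frac1L\sum_{y=1}^Le^{b_y}\mathbf 1\{Y>y\},\qquad R=\frac2{Mp\epsilon}\mathbf 1\{\text{jackpot}\}-\ell(Y).$$

For $M$ unguided samples, $\Pr(Y_{\min}>y)\le(1-b_y/M)^M<e^{-b_y}$. Hence $\mathbb E\ell(Y_{\min})<1$. Returning a jackpot if there is one, and the lowest level otherwise, gives expected reward tending to $2-\mathbb E\ell(Y_{\min})>1$. Thus $B_M\ge1$ for small $\epsilon$.

A procedure draws $N\epsilon\,\mathbb Ek_\star$ jackpots in expectation, and its output incurs loss at least $\ell(Y_{\min})$. Its expected reward is therefore at most the left side of (8). □

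**Lemma B.5 (Interacting procedures).** *If $M\le M_{\rm int}(N,P)$ and $q=8r(P+1)$, then*

$$q^P\log(qP^2)>2N.$$

*Proof.* Suppose otherwise. Note that $q\ge8$. Set $L=P$ and

$$b_i=2q^{i-1}\log(qP^2),\qquad u_i=\frac{2(P+1)b_i}M=\frac{qb_i}{4N}\le1\qquad(1\le i\le P).$$

The first step chooses uniformly among the states $\star,1,\dots,P$. From state $i$, the second step gives level $i$ with probability $1-e^{-u_i}\ge u_i/2$, and level $P+1$ otherwise. Lemma B.4 applies with $p=1/(P+1)$.

Condition on the slot counts $k_\star,k_1,\dots,k_P$ after the first step. We show that the conditional version of the left side of (8) is nonpositive. This is immediate if $k_\star=0$.

Otherwise, $k_1+\cdots+k_P<P$. Let $i$ be the least index with $k_1+\cdots+k_i<i$. For $j\le i$, minimality gives $k_1+\cdots+k_{j-1}\ge j-1$, and hence $k_j\le i-j$. Therefore

$$N\sum_{j\le i}k_ju_j\le\frac{qb_i}4\sum_{d\ge1}dq^{-d}=\frac{b_i}4\Big(\frac q{q-1}\Big)^2\le\frac{b_i}2.$$

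With probability at least $e^{-b_i/2}$, no final candidate has level at most $i$. The subtracted term in (8) is thus at least $e^{b_i/2}/P\ge qP$. The positive term is $qk_\star/4\le qP$. Averaging over the counts contradicts (8). □

**Lemma B.6 (Independent procedures).** *Suppose $M\le M_{\rm ind}(N,P)$. For an integer $1\le L\le M$, put*

$$\theta=e^{-L/M},\qquad\lambda=\log(2erP),\qquad D=\lambda+\log L+1+\frac{\lambda+1}r.$$

*Then*

$$\theta L\le2D(1+r/\theta)^{P-1}. \tag{9}$$

*Proof.* **Step 1: a ladder.** The sampler descends through rungs $L,L-1,\dots,0$, where rung $0$ is $\star$. At rung $y\ge1$, it exits with probability $1-e^{-1/M}$ and keeps level $y$ until termination. Otherwise, it moves down one rung. The horizon is $L+1$. We have $p=\theta\ge1/e$ and

$$\Pr\nolimits_0(Y\le y)=\theta(e^{y/M}-1)\ge\theta y/M.$$

Apply Lemma B.4 with $b_y=\theta y$, and take an independent procedure matching $B_M$.

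**Step 2: constraints on each slot.** Let slot $i$ end at level $Y_i$ and reach $\star$ with probability $e^{-a_i}$. Order the slots so that $a_1\le\cdots\le a_P$. Put $S_j=a_1+\cdots+a_j$ and $\phi_i(y)=-\log\Pr(Y_i>y)\le a_i$.

The positive term in (8) is at most $e^{\lambda-a_1}$. Using independence, we obtain

$$a_1\le\lambda,\qquad \theta y\le\lambda+\log L+\sum_i\phi_i(y)\quad(1\le y\le L). \tag{10}$$

A slot on rung $y$ is offered no further exit with probability $e^{-ry}$, in which case it must reach $\star$. Thus $a_i\le rL$ and

$$\Pr(Y_i\le y)\le\Pr(\text{slot $i$ visits rung }y)\le e^{ry-a_i}. \tag{11}$$

**Step 3: a growth bound.** For $1\le j<P$, set $y=\lfloor(a_{j+1}-\lambda)/r\rfloor\le L$. Suppose first that $y\ge1$. For $i>j$, (11) gives $\Pr(Y_i\le y)\le e^{-\lambda}\le1/2$. Consequently,

$$\sum_{i>j}\phi_i(y)\le2Pe^{-\lambda}\le1/r.$$

By (10), $\theta y\le\lambda+\log L+S_j+1/r$. This inequality also holds when $y\le0$. In both cases,

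$$a_{j+1}\le\lambda+r(y+1)\le\frac r\theta(S_j+D).$$

Since $S_1\le D$, iteration gives $S_P+D\le2D(1+r/\theta)^{P-1}$. Finally, (10) at $y=L$ gives $\theta L\le S_P+D$. □

### B.4 Proof of Theorem 2

Below, $c$ and $C$ denote positive absolute constants.

**Step 1: achieving rate $G/4$.** Put $m=G/4$. If $m<1$, unguided sampling suffices. Otherwise, let $\rho=N/m=4(N/\log N)^{1/P}$. In Lemma B.3, $\kappa\ge\rho/4$. Since $\log N\le\sqrt N$, it follows that $\log\kappa\ge(\log N)/(2P)$.

One top slot and $P-2$ middle slots with adjoining intervals have rate $m$ from zero up to

$$\rho^{P-2}\frac{\log\kappa}m=\frac{\rho^P\log\kappa}{\rho N}\ge\frac{4^P}{2P\rho}\ge\frac3\rho.$$

One bottom slot covers $[3/\rho,\infty)$. This proves the lower bound in (4).

**Step 2: larger widths.** At width $P_0=\lceil\log N\rceil$, Step 1 gives rate at least $N/(4e)$. For $P\ge P_0$, running $\lfloor P/P_0\rfloor$ independent groups gives rate at least $cNP/\log N$. For $P<P_0$, we have $1+P/\log N\le2$, so Step 1 suffices. Rounding loses at most a factor of two because $M_{\rm ind}\ge1$. As $G\le N$, the lower bound in (5) follows.

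**Step 3: the interacting upper bound.** Apply Lemma B.5 with $M=M_{\rm int}$. If $q\le N$, then $\log(qP^2)\le2P\log N$. Hence

$$q\ge P^{-1/P}(N/\log N)^{1/P}\ge\tfrac23(N/\log N)^{1/P}.$$

The same bound is immediate when $q>N$. Therefore $M=8N(P+1)/q\le18PG$.

**Step 4: the independent upper bound.** Apply Lemma B.6 with $L=M=M_{\rm ind}$. Multiplying (9) by $er$ gives

$$N\le2e\,rD(1+er)^{P-1}. \tag{12}$$

Suppose $r\ge1$. If $P\ge\log N$, then $M\le N\le eG$. If $P<\log N$, then $D=O(\log N)$, and (12) yields $N\le C(4r)^P\log N$. Again, $M=N/r=O(G)$.

Now suppose $r<1$, and put $t=rP\ge1$. Since $r\log M\le\log N+1$, we have $rD\le2\log(2et)+\log N+3$. Thus (12) implies

$$N\le2e\big(2\log(2et)+\log N+3\big)e^{et}.$$

Together with $t\ge1$, this forces $t\ge c\log N$. Hence $M=NP/t\le NP/(c\log N)$. Also $P\ge t\ge c\log N$, so $G\ge e^{-1/c}N$. This proves the upper bound in (5). □

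### B.5 Proof of Theorem 3

We first analyze Algorithm 1.

**Lemma B.7 (Shared search).** *If $n\ge4\gamma(\log L+2)$, Algorithm 1 satisfies*

$$\Pr(X_{\min}>x_l)\le3e^{-\gamma Nx_l}\qquad(1\le l\le L).$$

*Proof.* **Step 1: control of the potential.** Every candidate $a$ satisfies

$$w_l(a)/\beta_l\le\min\{1,w_l(a)/\beta_l\}+\mathbf 1\{a\text{ is $l$-good}\}/\beta_l.$$

Average over $a\sim\pi_0(\cdot\mid s)$. Using $\mathbb Ew_l(a)=w_l(s)$ and $z_l(s)\ge1/2$, we get

$$\mathbb Ez_l(a)\le z_l(s)+\frac{\eta_l(s)}{2\beta_l}\le z_l(s)e^{\eta_l(s)/\beta_l}.$$

The update of $A_l$ cancels the exponential factor. At each scout move, the $N$ possible new values of $\Phi$ are therefore conditionally independent, with a common mean no greater than the previous value. By (6), $\Phi^N$ is a supermartingale.

Initially, $w_l=1-e^{-x_l}\ge x_l/2$, so $\Phi\le Le^{-n/(4\gamma)}\le e^{-2}$. Markov's inequality gives

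$$\Pr(\Phi_{\rm end}>1/e)\le e^{-N}. \tag{13}$$

**Step 2: finding a good candidate.** Let $E_l$ be the event that no scout ever draws an $l$-good candidate. The process

$$\mathbf 1\{\text{no such candidate so far}\}\,e^{NA_l}$$

is a supermartingale, because $(1-\eta)^Ne^{N\eta}\le1$. For the final counter, this gives $\Pr(E_l,\ A_l\ge\beta_l)\le e^{-N\beta_l}$.

At terminal states, $w_l$ is zero or one. On $E_l$, every scout therefore ends with $w_l=0$ and $z_l=1$, so $\Phi_{\rm end}\ge e^{-A_l/\beta_l}$. By (13), $\Pr(E_l,\ A_l<\beta_l)\le e^{-N}$. Since $\beta_l\le1$, we conclude that $\Pr(E_l)\le2e^{-N\beta_l}$.

**Step 3: completing the sample.** Once follower $l$ copies an $l$-good candidate, Lemma B.1 bounds its conditional failure probability by $(1-\beta_l)^N\le e^{-N\beta_l}$. Adding the bounds proves the lemma. □

*Proof of Theorem 3.* Take $N$ sufficiently large.

**Independent construction.** Sixteen top slots with $m=N/16$ together have rate $N$ on $[0,1/N]$. Two bottom slots with $m=N/2$ together have rate $N$ on $[3/2,\infty)$.

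Now use middle slots with targets $t,t,2t,4t,\dots,2^{k-1}t$. If $x\in[2^jt,2^{j+1}t]$ with $0\le j<k$, the targets not exceeding $x$ sum to at least $2^{j+1}t\ge x$. By (7) and independence, these slots have rate $N$ on $[t,2^kt]$. Thus, for $0<t\le1$,

$$\log_2(1/t)+O(1)\ \text{ slots have rate $N$ on }[0,1/N]\cup[t,\infty). \tag{14}$$

Taking $t=1/N$ gives $P_{\rm ind}(N)\le\log_2N+O(1)$.

**Independent lower bound.** Apply Lemma B.6 with $M=N$, $P=P_{\rm ind}(N)$, and $L=\lfloor N/\log N\rfloor$. We have $D=O(\log N)$ and

$$(1+1/\theta)^{P-1}\le2^Pe^{P/\log N}=O(2^P).$$

Hence $2^P\ge cN/(\log N)^2$, which gives $P\ge\log_2N-O(\log\log N)$.

**Interacting construction.** Set

$$\gamma=\frac{\log N}{(\log\log N)^3}\ge4,\qquad x_l=\frac{(\gamma/2)^{l-1}}N,$$

and let $L$ be the largest index with $x_L\le1/\gamma$. Since $\gamma Nx_l\ge4$, Lemma B.7 gives

$$\Pr(X_{\min}>x_l)\le e^{-\gamma Nx_l/2}=e^{-Nx_{l+1}}.$$

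Algorithm 1 therefore has rate $N$ on $[1/N,1/\gamma]$. Cover the remainder using (14) with $t=1/\gamma$. The total width is

$$L+\lceil4\gamma(\log L+2)\rceil+\log_2\gamma+O(1)\le(1+o(1))\frac{\log N}{\log\log N},$$

because $L\le1+\log N/\log(\gamma/2)$.

**Interacting lower bound.** Theorem 1 excludes $P=1$. For $P\ge2$, matching best-of-$N$ requires $N\le18PG$ by (4). Equivalently, $(18P)^P\ge N/\log N$. This forces $P\ge(1-o(1))\log N/\log\log N$. □

### B.6 Scope and Implementation

**Gaussian proposals.** The impossibility results persist for one-dimensional Gaussian transitions with prescribed positive variances and measurable means. View a finite example as a tree, and give its nodes widely separated centers. At a state encoding node $v$, propose a Gaussian around the center of $v$. To decode a candidate, use its nearest center to identify the parent. Then identify the child by partitioning the offset into intervals with the required Gaussian masses.

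As the separation grows, the probability that any draw is assigned the wrong parent tends to zero, uniformly over procedures. Outside that event, the offsets supply only auxiliary randomness. The optimal values and $B_M$ therefore converge to those of the finite example. Its optimum is attained by one of finitely many deterministic procedures, so a strict gap survives. We do not claim that these means arise from exact diffusion scores.

**Exact and approximate matching.** The rewards in Lemma B.4 emphasize both rare successes and rare failures. The resulting gaps can be small relative to the reward range, and approximate matching is cheaper.

Indeed, for $R\ge0$, rate $N$ on $[0,T/N]$ retains at least the contribution of the best $1-e^{-T}$ fraction of best-of-$N$ outcomes. The expected reward is then at least $(1-e^{-T})B_N$. The doubling construction therefore attains $(1-\delta)B_N$ with $\log_2\log(1/\delta)+O(1)$ independent slots, for $N\ge8$ and $0<\delta\le1/e$.

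**Cost.** Width counts backbone evaluations during sampling. It excludes the cost of learning and evaluating the conditional expectations in Assumption 2. The impossibility results also apply to learned selectors, while the constructions are proved for exact values.
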